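# The PAC-Bayesian Gap between Federated and Centralized Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated Learning (FL) is routinely measured against training on pooled data. Chen, Wang, Yang and Yuan (2026) compare the two through the difference of their PAC-Bayesian bounds, and their main theorem bounds this gap from both sides under equal resources. We show that the theorem is false as printed, so it cannot be proved at full strength. We then give a short proof of a corrected version over the same range of parameters. The proof rests on one observation: the gap is a convex function of the reciprocal of the number of clients, so a single slope controls both bounds. For equal batch sizes, we recover the published inequalities exactly for the majorant of the gap that the original proof studies. No commutation hypothesis or matrix expansion is needed. We also rederive the limits describing which resources close the gap, and show by exact examples that each correction is needed.

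## 1 INTRODUCTION

In FL, clients keep their data and a server averages their locally trained models (McMahan et al., 2017). It is natural to ask what this costs in generalization, relative to running Stochastic Gradient Descent (SGD) on the union of the datasets.

Chen, Wang, Yang and Yuan (2026), hereafter CWYY, study this cost by assigning a Gaussian posterior to each method and subtracting the resulting PAC-Bayesian bounds. Their Theorem 4 is a formula for this gap. Their main result, Theorem 5, bounds it above and below and supports their conclusion that a gap persists under equal resources. Their Theorems 6 and 7 ask which additional resources remove it. The route to the main theorem passes through four lemmas on diffusions, a commutation hypothesis, an approximate matrix inverse, and monotonicity arguments for two auxiliary functions.

This paper asks: ***How much of that argument is needed, and exactly which bounds are true?*** Each posterior covariance is a scalar multiple of a fixed matrix, which reduces the problem to one variable. In the variable $1/n$, where $n$ is the number of clients, the resulting function is visibly convex. The same reduction shows that the two posteriors can coincide while the published lower bound is positive. **We therefore do not prove CWYY's Theorem 5 as printed. We refute it and prove a corrected statement.**

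Our contributions are as follows.

1. We derive an exact gap formula without commutation or approximation (Corollary 3).
2. We prove two-sided bounds with one convexity inequality (Theorem 4). They cover CWYY's whole parameter range and give the published expressions when the batch sizes agree (Corollary 5).
3. We obtain all four resource limits from one identity (Theorems 6 and 7). Three hold as published. The limit in model size needs an extra hypothesis.
4. We give counterexamples to both halves of the printed main theorem (Section 5).

## 2 RELATED WORKS

### 2.1 Federated Learning

The reference algorithm is FedAvg (McMahan et al., 2017). Mangold et al. (2025) prove that, for smooth strongly convex objectives and a small constant step, its iterates converge to a stationary law, and they expand its bias and variance. Their work concerns the actual recursion. Ours concerns the diffusion model of CWYY, and Remark 3 explains the difference.

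### 2.2 Comparisons of Federated and Centralized Learning

The closest work is CWYY, from which we take the model, the definition of the gap, the majorant $g$ below, and the target inequalities. We know of no other published proof of their main theorem. An earlier paper by the same authors (Chen et al., 2025) uses this model to study optimal model size. Its condition for a positive gap already involves the ratio of the batch sizes, which is central to our correction.

Other models give different comparisons. For example, Bermudez et al. (2026) show that a suitable combination of local Gibbs posteriors equals a Gibbs posterior trained on the pooled data.

### 2.3 Generalization Bounds for SGD

The Ornstein–Uhlenbeck description of SGD and its Lyapunov equation are developed by Mandt et al. (2017). He et al. (2019) combine them with McAllester's bound, using the Gaussian relative entropy and a trace identity. Our Theorem 2 repeats that calculation for completeness and is not new. What we add is the convexity argument, the exact treatment of heterogeneity, and the corrections. Appendix A compares our argument with that of CWYY step by step.

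## 3 PRELIMINARIES

### 3.1 Generalization Error

Let $Q$ be a law on parameters $\theta\in\mathbb R^d$. We write $\mathcal R(Q)$ and $\hat{\mathcal R}(Q)$ for the population and empirical losses averaged over $\theta\sim Q$. Their difference is the generalization error.

### 3.2 PAC-Bayesian Upper Bound

**Lemma 1** (McAllester, 2003). *Let the loss take values in $[0,1]$, and fix a prior $P$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over an i.i.d. sample of size $N$, every $Q$ satisfies*

$$\mathcal R(Q)-\hat{\mathcal R}(Q)\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(N/\delta)+2}{2N-1}}.$$

Take $P=\mathcal N(0,I)$ and $Q=\mathcal N(0,\Sigma)$. Twice the log density ratio is $\theta^\top(I-\Sigma^{-1})\theta-\log\det\Sigma$. Averaging over $Q$ gives

$$2\,\mathrm{KL}(Q\|P)=\Phi(\Sigma):=\operatorname{tr}\Sigma-\log\det\Sigma-d\ \ge 0. \tag{1}$$

The expression under the square root is therefore

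$$\mathcal G(\Sigma,N):=\frac{\Phi(\Sigma)+2\log(N/\delta)+4}{4N-2}>0. \tag{2}$$

As in CWYY's Eq. (49), we compare values of $\mathcal G$. Taking square roots would not change the sign of a comparison. Lemma 1 only motivates this definition, and none of our proofs uses it.

## 4 THEORETICAL ANALYSIS

We first compute the gap, then bound it, and finally let the federated resources grow. Appendix B lists the notation and Appendix C contains the proofs.

### 4.1 Problem Setup

There are $n\ge2$ clients with $m\ge1$ samples on average, so the pooled dataset has size $D=nm$. Both methods use learning rate $\eta>0$. FL runs for $T\ge1$ rounds with batch size $S_{Fed}=k_{Fed}m$. Centralized training runs for $T/n$ rounds with batch size $S_{Cen}=k_{Cen}D\ge S_{Fed}$. Put

$$r=\frac{S_{Cen}}{S_{Fed}}\ge1,\qquad \sigma=\frac{T\eta}{2S_{Fed}}.$$

Let $A$ and $C$ be the Hessian and gradient covariance for the pooled data, and let $\bar A$ and $\bar C$ be their averages over clients. All four are symmetric positive definite, as the inverses and log-determinants in CWYY's statements require.

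**Assumption 1** (posterior model). *The posteriors $Q_{Fed}$ and $Q_{Cen}$ are the stationary laws of*

$$\mathrm d\theta=-\rho H\theta\,\mathrm dt+\rho\sqrt{\eta/S}\,K^{1/2}\,\mathrm dW, \tag{3}$$

*where $W$ is standard Brownian motion and $(\rho,S,H,K)$ equals $(T,S_{Fed},\bar A,\bar C)$ and $(T/n,S_{Cen},A,C)$, respectively.*

**Assumption 2** (heterogeneity). *For some $\gamma>1$,*

$$\bar A=A+\Delta_A,\qquad \bar C=n^{-\gamma}(C+\Delta_C).$$

Assumption 1 specifies the posteriors from which CWYY define the gap, and Assumption 2 is their Assumption 4. They also assume that each stationary covariance commutes with its Hessian. We use commutation only to match our notation with theirs.

### 4.2 PAC-Bayesian Generalization Gap

For positive definite $H$ and $K$, define the positive definite matrix

$$\Lambda(H,K)=2\int_0^\infty e^{-uH}Ke^{-uH}\,\mathrm du.$$

Set $X=\Lambda(A,C)$ and $Y=\Lambda(A+\Delta_A,C+\Delta_C)$.

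**Theorem 2.** *The two posteriors are centered Gaussians with covariances*

$$\Sigma_{Fed}=\frac{\sigma}{n^\gamma}\,Y,\qquad \Sigma_{Cen}=\frac{\sigma}{rn}\,X. \tag{4}$$

*Moreover, $\operatorname{tr}\Lambda(H,K)=\operatorname{tr}(KH^{-1})$. If $\Lambda(H,K)$ commutes with $H$, then $\Lambda(H,K)=KH^{-1}$.*

Write $\mathcal G_{Fed}=\mathcal G(\Sigma_{Fed},D)$ and $\mathcal G_{Cen}=\mathcal G(\Sigma_{Cen},D)$. Under commutation, these are exactly the quantities defined in CWYY's Eq. (49). We clear their common denominator and study

$$\Gamma=(4D-2)(\mathcal G_{Fed}-\mathcal G_{Cen}).$$

With $\Delta_1=Y-X$ and $\Delta_2=X^{-1}Y$, define

$$a=\sigma\operatorname{tr}(CA^{-1}),\qquad c=\sigma\operatorname{tr}\Delta_1,\qquad h=-\log\det\Delta_2,$$

and, for a real weight $w$,

$$f_w(x)=d\log\frac{x^{\gamma-1}}{r}+\frac{w}{x^\gamma}-\frac{a}{rx}+h. \tag{5}$$

**Corollary 3.** *We have $\Gamma=f_{a+c}(n)$, with $a>0$ and $a+c>0$.*

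This is the exact form of CWYY's Theorem 4. Under commutation, their constants arise from ours by replacing $(A+\Delta_A)^{-1}$ with $A^{-1}+A^{-1}\Delta_AA^{-1}$. The two versions agree when $\Delta_A=0$. Otherwise the replacement is inexact, and its first-order term has the wrong sign.

### 4.3 Generalization Gap Bounds

Let $\nu=\min\{n,3\}$ and $\tilde c=\sigma\sum_i|(\Delta_1)_{ii}|\ge|c|$. In this notation, CWYY's Theorem 5 asserts

$$L\le(4D-2)\,O(\mathcal G_{Fed}-\mathcal G_{Cen})\le U \tag{6}$$

for $3\le n\le D$, and asserts the lower bound also for $n=2$ and $\gamma\ge2$. Here

$$L=d\log\nu^{\gamma-1}+\frac a{\nu^\gamma}-\frac a{r\nu}+\frac{\tilde c}{2^\gamma}+h,$$

$$U=d\log\frac{D^{\gamma-1}}r+\frac a{D^\gamma}-\frac a{rD}+\frac{\tilde c}{2^\gamma}+h.$$

The symbol $O(\cdot)$ in (6) is not defined there. The proof, in their Eqs. (56)–(61), works with the majorant

$$g(x)=f_a(x)+2^{-\gamma}\tilde c.$$

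By Corollary 3, it is related to the gap by

$$g(n)=\Gamma+E,\qquad E:=2^{-\gamma}\tilde c-n^{-\gamma}c\in[0,\,2^{1-\gamma}\tilde c]. \tag{7}$$

Our main result covers both readings, $\Gamma$ and $g(n)$. We write $\kappa_+=\max\{\kappa,0\}$.

**Theorem 4.** *Under Assumptions 1 and 2, let*

$$\kappa=\frac{\gamma a}{\nu^\gamma}-\frac{a}{r\nu}-(\gamma-1)d.$$

*For all $2\le n\le D$, $\gamma>1$ and $r\ge1$,*

$$L-d\log r-\kappa_+\ \le\ \Gamma+E\ \le\ U+\kappa_+. \tag{8}$$

*Furthermore, $g$ is nondecreasing on $[\nu,\infty)$ if and only if $\kappa\le0$.*

**Corollary 5.** *Suppose that $n\ge3$, or that $n=2$ and $\gamma\ge2$. If $S_{Fed}=S_{Cen}$, then $\kappa<0$ and the published inequalities hold for the majorant:*

$$L\le g(n)\le U.$$

*Consequently $L-E\le\Gamma\le U$, where $E=0$ if $\Delta_A=\Delta_C=0$. If instead $S_{Fed}<S_{Cen}$, then $L\le g(n)$ fails at $n=2$ and at $n=3$, whatever the other parameters are.*

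Equal batch sizes are thus necessary and sufficient for the majorant reading of (6) to hold throughout its stated range.

**Remark 1.** These results have the following consequences.

- ***Gap existence.*** Since $a+c>0$, Corollary 3 gives $\Gamma>0$ whenever
$$d\log(n^{\gamma-1}/r)\ge a/(rn)-h.$$
For $r=1$, this yields the criterion in CWYY's Remark 1. In general, the coefficient of $d$ is positive only if $n^{\gamma-1}>r$.
- ***Number of clients.*** With the total data, batch sizes and matrices $X,Y$ fixed, the gap itself is convex in $1/n$. As a function of real $n\ge\nu$, it is nondecreasing exactly when $\kappa+\gamma c\nu^{-\gamma}\le0$. This is Lemma 8 with $w=a+c$.
- ***The published constants.*** The proofs of Theorem 4 and Corollary 5 use only $a\ge0$ and $\tilde c\ge|c|$ about the matrices. They therefore also apply to CWYY's approximate $\Delta_1,\Delta_2$, with $\Gamma$ read as the numerator of their Eq. (11).
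- ***The two printed upper bounds.*** Our $U$ is taken from their Eq. (61). Their Eq. (12) omits a factor $T$ from the term $aD^{-\gamma}-a/(rD)$. For $r=1$ this term is negative, so Corollary 5 implies that version too.

### 4.4 Strategies for Closing the Gap

Now freeze the centralized baseline and let one federated resource grow. By (4), the federated bound is

$$\tilde{\mathcal G}_{Fed}=\mathcal G(\lambda Y,nm),\qquad \lambda=\frac{T\eta}{2k_{Fed}\,m\,n^\gamma}.$$

As in CWYY, the other parameters stay fixed. This includes $Y$, except when the dimension changes.

**Theorem 6.** *As $n\to\infty$ and as $m\to\infty$, respectively,*

$$\tilde{\mathcal G}_{Fed}=\frac{(\gamma d+2)\log n+O(1)}{4nm-2},\qquad \tilde{\mathcal G}_{Fed}=\frac{(d+2)\log m+O(1)}{4nm-2}.$$

*In both cases, $\tilde{\mathcal G}_{Fed}-\mathcal G_{Cen}\to-\mathcal G_{Cen}<0$.*

**Theorem 7.** *As $T\to\infty$, we have $\tilde{\mathcal G}_{Fed}-\mathcal G_{Cen}\to\infty$. The same holds as $d\to\infty$, provided that $\lambda<1/e$ and the matrices $Y=Y_d$ satisfy $\det Y_d\le e^d$.*

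**Remark 2.** Since $d+2<\gamma d+2$, Theorem 6 confirms CWYY's conclusion that enlarging existing clients is asymptotically the better use of new data in this model. The condition $\lambda<1/e$ is their condition on $n$. The determinant condition is ours, and Example 4 shows that some restriction on $Y_d$ is needed.

**Remark 3** (scope). The theorems above, like their counterparts in CWYY, compare two explicitly defined upper bounds. They do not compare true risks.

We also do not claim that (3) follows from FedAvg, and in general it does not. Take identical scalar quadratic clients with independent gradient noise of variance $C/S_{Fed}$, and let $0<\eta A<2$. At each local step, the client average follows $\theta\mapsto(1-\eta A)\theta+\eta\xi$ with $\operatorname{Var}\xi=C/(nS_{Fed})$. Its variance tends to

$$\frac{\eta C}{nS_{Fed}A(2-\eta A)},$$

whereas the variance in (4) grows linearly in $T$. The divergence in $T$ in Theorem 7 should therefore be read as a property of the model.

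## 5 VALIDATION BY EXACT EXAMPLES

### 5.1 Example Setup

Take $\gamma=2$, $\Delta_A=0$, and diagonal $A$, $C$ and $\Delta_C$. Then CWYY's commutation hypothesis holds and their constants equal ours.

The matrix relations in Examples 1–3 occur for actual data. Use the scalar loss $\frac12(\theta-z)^2$ and three clients, with client $i$ holding the two points $\mu_i\pm1$. Then $A=\bar A=\bar C=1$. The means $0,\pm\sqrt{12}$ give $C=9$ and $\Delta_C=0$. The means $0,\pm\sqrt3$ give $C=3$ and $\Delta_C=2C$.

### 5.2 Equal Resources

**Example 1 (the lower bound fails).** Let $\Delta_C=0$ and $k_{Fed}=k_{Cen}$, so that $r=n$. By (4), the posteriors are identical, and $\Gamma=g(n)=0$. However,

$$L=d\log\nu+\frac a\nu\Big(\frac1\nu-\frac1n\Big)\ge d\log2>0.$$

This holds for every $n,m,d,T$ and $\eta$, so no constant hidden in $O(\cdot)$ can rescue (6). Since $\kappa<0$ for small $a$, the term $d\log r$ in (8) is needed.

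**Example 2 (the upper bound fails).** Let $\Delta_C=0$, $n\ge3$, $m\ge2$, $S_{Fed}=1$ and $S_{Cen}=D$. Then $r=D$, and $U=0$ in both printed versions. On the other hand,

$$\Gamma=g(n)=\frac a{n^2}\Big(1-\frac1m\Big)-d\log m.$$

This is positive for large $T\eta$, so the term $\kappa_+$ is needed. It is negative for small $T\eta$, so FL can have the strictly smaller bound under equal resources.

**Example 3 (the majorant differs from the gap).** Let $r=1$, $n=3$ and $\Delta_C=2C$. Then $Y=3X$, the posteriors coincide, and $\Gamma=0$. Here $c=\tilde c=2a$ and $h=-d\log3$, so

$$L=E=\frac{5a}{18}>0.$$

Thus $E$ cannot be dropped from the lower bound, even for equal batch sizes.

### 5.3 Increasing Resources

**Example 4 (model size).** Fix $\lambda<1/e$. In each dimension take $A=I$, $C=I/\lambda$ and $\Delta_C=0$. Then $\lambda Y_d=I$ and $\Phi(\lambda Y_d)=0$. Hence $\tilde{\mathcal G}_{Fed}$ does not depend on $d$, contrary to CWYY's Eq. (17).

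## 6 CONCLUSION

The comparison proposed by CWYY reduces to a scaling identity for two covariance matrices and the convexity of one scalar function. These give an exact gap formula, two-sided bounds, and a sharp criterion for monotonicity in the number of clients. The published bounds hold for the majorant when the batch sizes agree. In general they need the corrections in (8), and the gap under equal resources can have either sign.

# Supplementary Materials

## A Comparison with the Existing Argument

| Step | CWYY | This paper |
|---|---|---|
| Covariances | Computed separately for each method | One integral, linear in the noise covariance |
| Gap formula | Commutation and an approximate inverse | Exact subtraction |
| Monotonicity | Differentiate in $n$, solve for a threshold, then study $x^{1/(x-1)}$ by a second derivative calculation and a limit | One slope of a convex function |
| Two clients | Separate threshold equation | The same slope, with $\nu=2$ |

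Each correction in (8) corresponds to one step of the original proof.

- Their Eq. (59) treats $n^{\gamma-1}\ge\gamma$ as sufficient for $n^{\gamma-1}>\gamma r$. This misses $\kappa_+$.
- Their Eq. (61) uses a lower bound on the majorant $g$. Transferring it to the gap costs $E$.
- Their Eq. (62) removes the nonpositive term $-d\log r$ from a lower bound.

## B Notations and Definitions

| Symbol | Meaning |
|---|---|
| $n,\ m,\ D,\ d$ | Number of clients, average local sample size, total sample size, dimension |
| $r,\ \sigma,\ \nu$ | $S_{Cen}/S_{Fed}$, $\ T\eta/(2S_{Fed})$, $\ \min\{n,3\}$ |
| $X,\ Y$ | Centralized and federated covariances with scalar factors removed |
| $a$ | Scaled trace $\sigma\operatorname{tr}X$ |
| $c,\ \tilde c,\ h$ | Heterogeneity constants |
| $\Gamma,\ g(n),\ E$ | Rescaled gap, its majorant, and their difference |
| $L,\ U$ | Numerators of the published bounds |

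## C Full Proofs

### C.1 Proof of Theorem 2

The stationary solution of (3) at time zero is

$$\rho\sqrt{\eta/S}\int_{-\infty}^0e^{\rho Hu}K^{1/2}\,\mathrm dW_u.$$

It is a centered Gaussian, and by Itô's isometry its covariance is $\frac{\rho\eta}{2S}\Lambda(H,K)$. Since $\Lambda$ is linear in $K$, Assumption 2 gives (4).

Integrating the derivative of $e^{-uH}Ke^{-uH}$ over $[0,\infty)$ gives $H\Lambda+\Lambda H=2K$, that is,

$$H\Lambda H^{-1}+\Lambda=2KH^{-1}.$$

Taking traces proves the trace identity. Under commutation, the left side equals $2\Lambda$. ∎

### C.2 Proof of Corollary 3

For $t>0$ and positive definite $M$, Eq. (1) reads

$$\Phi(tM)=t\operatorname{tr}M-d\log t-\log\det M-d. \tag{9}$$

By (2), $\Gamma=\Phi(\Sigma_{Fed})-\Phi(\Sigma_{Cen})$. Substituting (4) gives

$$\Gamma=\frac{\sigma\operatorname{tr}Y}{n^\gamma}-\frac{\sigma\operatorname{tr}X}{rn}+d\log\frac{n^{\gamma-1}}r+h.$$

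Finally, $\sigma\operatorname{tr}X=a$ and $\sigma\operatorname{tr}Y=a+c$, and both are positive. ∎

### C.3 Proof of Theorem 4 and Corollary 5

In the following lemma, all coefficients of $f_w$ are frozen at their given values and only its argument varies.

**Lemma 8.** *Let $w\ge0$ and $\kappa_w=\gamma w\nu^{-\gamma}-a/(r\nu)-(\gamma-1)d$. Then $f_w(x)$ is convex in $1/x$, and*

$$f_w(x)-f_w(y)\le(\kappa_w)_+\qquad(\nu\le x\le y).$$

*Moreover, $f_w$ is nondecreasing on $[\nu,\infty)$ if and only if $\kappa_w\le0$.*

*Proof.* The function

$$\psi(s):=f_w(\nu/s)=\text{const}-(\gamma-1)d\log s+\frac{w}{\nu^\gamma}s^\gamma-\frac a{r\nu}s$$

is a sum of convex functions of $s>0$, and $\psi'(1)=\kappa_w$. Hence $\psi'\le\kappa_w$ on $(0,1]$, and

$$f_w(x)-f_w(y)=\int_{\nu/y}^{\nu/x}\psi'(s)\,\mathrm ds\le\kappa_w\Big(\frac\nu x-\frac\nu y\Big)\le(\kappa_w)_+.$$

This gives monotonicity when $\kappa_w\le0$. When $\kappa_w>0$, we have $f_w'(\nu)=-\kappa_w/\nu<0$. ∎

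*Proof of Theorem 4.* The functions $g$ and $f_a$ differ by a constant, and $\kappa=\kappa_a$. Lemma 8 therefore gives the monotonicity criterion. Applied to the pairs $(\nu,n)$ and $(n,D)$, it also gives

$$g(\nu)-\kappa_+\le g(n)\le g(D)+\kappa_+.$$

Since $g(\nu)=L-d\log r$, $g(n)=\Gamma+E$ and $g(D)=U$, this is (8). ∎

*Proof of Corollary 5.* If $r=1$, then

$$\kappa=a\nu^{-\gamma}(\gamma-\nu^{\gamma-1})-(\gamma-1)d<0.$$

Indeed, $3^{\gamma-1}\ge e^{\gamma-1}\ge\gamma$, and Bernoulli's inequality gives $2^{\gamma-1}\ge\gamma$ for $\gamma\ge2$. The bounds now follow from (8) and (7). If $r>1$ and $n\in\{2,3\}$, then $n=\nu$ and $g(n)=L-d\log r<L$. ∎

### C.4 Proof of Theorems 6 and 7

By (2) and (9),

$$(4nm-2)\,\tilde{\mathcal G}_{Fed}=\lambda\operatorname{tr}Y-d\log\lambda+2\log(nm)+B, \tag{10}$$

where $B=4-d-\log\det Y-2\log\delta$ does not depend on $n$, $m$ or $T$.

The scalar $\lambda$ is a constant multiple of $T/(mn^\gamma)$. As $n\to\infty$, the right side of (10) is $(\gamma d+2)\log n+O(1)$. As $m\to\infty$, it is $(d+2)\log m+O(1)$. Together with $\mathcal G_{Cen}>0$, this proves Theorem 6.

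As $T\to\infty$, we have $\lambda\to\infty$. The right side of (10) then tends to infinity because $\operatorname{tr}Y>0$.

For the limit in $d$, put $u=\lambda(\det Y_d)^{1/d}$, so that $u\le e\lambda<1$. The arithmetic–geometric mean inequality gives $\lambda\operatorname{tr}Y_d\ge du$. Since $u-1-\log u$ is positive and decreasing on $(0,1)$,

$$\Phi(\lambda Y_d)\ge d\,(u-1-\log u)\ge d\,\big(e\lambda-1-\log(e\lambda)\big)\longrightarrow\infty.$$

This proves Theorem 7. ∎
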